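# Generalized quasi-variational inequalities: A correction and a short proof for duality under perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Morgan and Romaniello stated a stability theorem for the dual of a generalized quasi-variational inequality in finite dimensions, with constraints $f_j(x,y)\le 0$ convex in $y$. We show that the theorem is false as printed: it assumes convergence of the constraint functions only on the diagonal $y=x$. We add a one-sided convergence condition in the variable $y$, and require that each $f_j(x,\cdot)$ be finite near $x$ or that the corresponding perturbed subdifferentials be uniformly bounded. Examples show that neither condition can be deleted. The corrected theorem is proved in a few lines from the subgradient inequality, with no convexity on the diagonal and no boundedness of the operators. When the constraint functions do not depend on $x$, it contains the printed theorem with no added assumption.

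*Keywords:* Generalized quasi-variational inequality; Dual problem; Generalized Kuhn–Tucker conditions; Epiconvergence; Stability

## 1. Introduction

In [1], Morgan and Romaniello associated a dual problem with a generalized quasi-variational inequality, and in [2] they studied its behaviour under perturbations. Let $X$ be a Euclidean space, let $T$ be a set-valued operator from $X$ to $X$, and put

$$K(x)=\{y\in X \mid f_j(x,y)\le 0,\ j=1,\dots,m\},$$

where

$(H)$ each $f_j(x,\cdot):X\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

The primal problem is

$$(VP)\qquad \text{find } x\in K(x) \text{ and } x^*\in T(x) \text{ with } \langle x^*,y-x\rangle\ge0 \text{ for all } y\in K(x).$$

Write $F=(f_1,\dots,f_m)$ and

$$\partial_2f_j(x,t)=\{z\in X\mid f_j(x,y)\ge f_j(x,t)+\langle z,y-t\rangle \text{ for all } y\in X\}.$$

The dual problem is

$$(DVP)\qquad \text{find } u\in\mathbb R^m_+ \text{ for which some } d\in G(u) \text{ satisfies } \langle d,v-u\rangle\ge0 \text{ for all } v\in\mathbb R^m_+,$$

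where

$$G(u)=\Big\{-F(x,x)\ \Big|\ x\in X,\ 0\in T(x)+\sum_{j=1}^m u_j\,\partial_2f_j(x,x)\Big\}.$$

The perturbed data are operators $T_n$ and functions $f_j^n$ such that

$(H_n)$ each $f_j^n(x,\cdot):X\to\mathbb R$ is convex.

They define $K_n$, $F_n$, $G_n$ and $(DVP)_n$ by the same formulas. Assumptions $(H)$ and $(H_n)$ are in force throughout.

The main result of [2], Theorem 4, asserts that limits of solutions of $(DVP)_n$ solve $(DVP)$ under five assumptions recalled below. Our purpose is to give an elementary proof of this stability property. *The printed statement is false* (Example 1), so what we prove is a corrected statement (Theorem 2). It adds a one-sided form of the convergence that the argument of [2] uses without assuming it. For extended real valued constraints it also needs a qualification condition. Several of the original assumptions become unnecessary.

The argument of [2] relies on five tools: the duality theorem of [1], a lemma on upper limits of sums of sets, the equivalence of epiconvergence and continuous convergence for finite convex functions, the subdifferential sum rule, and Attouch's theorem. The proof below uses none of them. It treats one constraint at a time and needs only the definition of a subgradient and the Bolzano–Weierstrass theorem.

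Section 2 contains the counterexample, the corrected theorem and its proof. Section 3 gives the corresponding result for the generalized Kuhn–Tucker conditions.

The ingredients of the proof are classical. Passing to the limit in a subgradient inequality along a recovery sequence is the elementary part of Attouch's theorem [3, Theorem 3.66]. The same device is applied to payoff functions in [2, Proposition 11], whose second assumption is the model for our condition (b). For boundedness and convergence of subgradients of finite convex functions, see [4, Theorem 24.5]. The fact that bounded subgradients control the limit of the function values appears, for example, in [5, Lemma 3.4]. Convergence of primal solutions is studied in [6]. We know of no earlier correction or alternative proof of [2, Theorem 4].

## 2. Stability of the dual solutions

We begin with the terminology.

- Functions $g_n$ *epiconverge* to $g$ if, at each point $p$, every sequence $p_n\to p$ satisfies $\liminf g_n(p_n)\ge g(p)$ and some sequence $p_n\to p$ satisfies $\limsup g_n(p_n)\le g(p)$.
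- Set-valued operators $S_n$ are *uniformly bounded* if, for each bounded sequence $(p_n)_n$, the sets $S_n(p_n)$ lie in one bounded set.
- A sequence of sets $(C_n)_n$ is *sequentially subcontinuous* if every sequence with $p_n\in C_n$ for all $n$ has a convergent subsequence. The set of limits of convergent sequences $p_k\in C_{n_k}$, with $n_1<n_2<\cdots$, is denoted by $\operatorname{Limsup}C_n$.

Put $\hat f_j^n(x)=f_j^n(x,x)$, $\hat f_j(x)=f_j(x,x)$ and

$$B_n=\{x\in X\mid \hat f_j^n(x)\le0,\ j=1,\dots,m\}.$$

The assumptions of [2, Theorem 4] are the following:

(i) $(T_n)_n$ is uniformly bounded, or $(\partial_2f_j^n)_n$ is uniformly bounded for every $j$;

(ii) $\operatorname{Limsup}\operatorname{graph}T_n\subseteq\operatorname{graph}T$;

(iii) $(B_n)_n$ is sequentially subcontinuous;

(iv) all $\hat f_j^n$ and $\hat f_j$ are real valued and convex;

(v) $\hat f_j^n$ epiconverges to $\hat f_j$ for every $j$.

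Its conclusion is:

$(S)$ if $u_n$ solves $(DVP)_n$ for every $n$ and $u_n\to u$, then $u$ solves $(DVP)$.

Assumptions (i)–(v) do not imply $(S)$, even when $f_j^n$ also converges to $f_j$ on all of $X\times X$, both pointwise and in the sense of epiconvergence.

**Example 1.** Let $X=\mathbb R$, $m=1$ and $T_n(x)=T(x)=\{-2\}$. With $\varphi(s)=\max\{1-|s-1|,0\}$, define

$$f(x,y)=x^2+y-x,\qquad f^n(x,y)=\Big(x-\frac1n\Big)^2+y-x+\varphi(nx)\max\{y-x,0\}.$$

These functions are continuous, and convex in $y$. All the sets $\partial_2f^n(x,t)$ lie in $[1,2]$, so both alternatives of (i) hold. Assumption (ii) is clear. Since $\hat f^n(x)=(x-1/n)^2$, $\hat f(x)=x^2$ and $B_n=\{1/n\}$, assumptions (iii)–(v) hold too.

For each fixed $x$ we have $\varphi(nx)=0$ for large $n$, so $f^n\to f$ pointwise. Together with $f^n(x,y)\ge(x-1/n)^2+y-x$, this gives epiconvergence on $X\times X$.

At $x_n=1/n$ we have $f^n(x_n,x_n)=0$ and $\partial_2f^n(x_n,x_n)=[1,2]$. As $0\in-2+[1,2]$, it follows that $0\in G_n(1)$. Hence $u_n=1$ solves $(DVP)_n$ for every $n$.

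On the other hand, $\partial_2f(x,x)=\{1\}$ for every $x$, so $G(u)$ is empty unless $u=2$. The limit $u=1$ therefore does not solve $(DVP)$.

The gap in [2] is in the use of Attouch's theorem. That theorem is applied to the functions $y\mapsto\sum_j u_j^nf_j^n(x_n,y)$, whereas convergence has been checked only for the functions $x\mapsto\sum_j u_j^nf_j^n(x,x)$. Condition (b) below is one of the two inequalities that define epiconvergence of $f_j^n(x_n,\cdot)$ to $f_j(x,\cdot)$. Condition (a) is the first half of (v).

**Theorem 2.** *Assume $(H)$, $(H_n)$, (ii) and (iii). Suppose that, for each $j=1,\dots,m$:*

*(a) whenever $x_n\to x$, one has $\liminf f_j^n(x_n,x_n)\ge f_j(x,x)$;*

*(b) whenever $x_n\to x$ and $y\in X$, there is a sequence $y_n\to y$ with $\limsup f_j^n(x_n,y_n)\le f_j(x,y)$;*

*(c) either $(\partial_2f_j^n)_n$ is uniformly bounded, or, for every $x$, the function $f_j(x,\cdot)$ is finite in a neighbourhood of $x$.*

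*Then $(S)$ holds.*

**Proof.** Let $u_n=(u_1^n,\dots,u_m^n)$ solve $(DVP)_n$ and converge to $u\in\mathbb R^m_+$. By the definition of $G_n$, there are $x_n\in X$ and $z_j^n\in\partial_2f_j^n(x_n,x_n)$ such that

$$-\sum_{j=1}^m u_j^nz_j^n\in T_n(x_n),\qquad \langle F_n(x_n,x_n),v-u_n\rangle\le0\quad\text{for all } v\in\mathbb R^m_+. \tag{1}$$

Taking $v-u_n$ to be the $j$th unit vector gives $f_j^n(x_n,x_n)\le0$. Thus $x_n\in B_n$, and by (iii) we may assume that $x_n\to x$. We pass to subsequences without relabelling. Conditions (a)–(c) still apply, since the omitted terms of $(x_n)_n$ can be replaced by $x$.

Fix $j$. The numbers $f_j^n(x_n,x_n)$ are nonpositive, and bounded below by (a). We may therefore assume that they converge to a real number $\alpha_j\ge f_j(x,x)$. For $y\in X$ and $y_n$ as in (b), the subgradient inequality gives

$$\alpha_j+\limsup_{n\to\infty}\langle z_j^n,y_n-x_n\rangle\le\limsup_{n\to\infty}f_j^n(x_n,y_n)\le f_j(x,y). \tag{2}$$

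The sequence $(z_j^n)_n$ is bounded. Under the first alternative of (c) this is immediate. Under the second, suppose that $\|z_j^n\|\to\infty$ and $z_j^n/\|z_j^n\|\to e$ along a subsequence. Choose $y=x+\delta e$ with $\delta>0$ and $f_j(x,y)<+\infty$. Then $\langle z_j^n,y_n-x_n\rangle/\|z_j^n\|\to\delta$ along that subsequence, so the left side of (2) is $+\infty$, a contradiction.

We may thus assume that $z_j^n\to z_j$, and (2) becomes

$$\alpha_j+\langle z_j,y-x\rangle\le f_j(x,y)\quad\text{for all } y\in X. \tag{3}$$

The choice $y=x$ shows that $\alpha_j=f_j(x,x)$. Then (3) says that $z_j\in\partial_2f_j(x,x)$.

Having done this for $j=1,\dots,m$, let $n\to\infty$ in (1). By (ii),

$$-\sum_{j=1}^m u_jz_j\in T(x),\qquad \langle F(x,x),v-u\rangle\le0\quad\text{for all } v\in\mathbb R^m_+. \tag{4}$$

Hence $d=-F(x,x)$ belongs to $G(u)$, and $u$ solves $(DVP)$. $\square$

We now return to the assumptions of [2]. Put $E(x)=\bigcap_j\operatorname{dom}f_j(x,\cdot)$. Openness of this set is assumed in the duality theorem [2, Theorem 1], and is automatic for real valued constraints.

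**Corollary 3.** *Assume $(H)$, $(H_n)$ and (ii)–(v). Then $(S)$ holds in each of the following cases:*

1. *the functions $f_j^n$ and $f_j$ do not depend on their first variable;*
2. *(b) holds for every $j$, and $E(x)$ is open for every $x$;*
3. *(b) holds and $(\partial_2f_j^n)_n$ is uniformly bounded, for every $j$.*

**Proof.** Condition (a) is part of (v). In case 1 we have $f_j^n(x,y)=\hat f_j^n(y)$ and $f_j(x,y)=\hat f_j(y)$, so (b) is the other half of (v), and (c) follows from (iv). In case 2, (iv) gives $x\in E(x)$, and (c) follows. In case 3, (c) is assumed. $\square$

So for generalized variational inequalities (case 1) the printed theorem is correct, and its assumption (i) is superfluous.

Example 1 satisfies every assumption of Theorem 2 except (b), which fails for $x_n=1/n$ and $y=1$. The next example shows that (c) cannot be deleted either, even when (i)–(v) and (b) all hold.

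**Example 4.** Let $X=\mathbb R$, $m=1$, $T_n(x)=T(x)=\{-1\}$ and

$$f^n(x,y)=x^2+y-x+n\max\{y-x,0\},\qquad f(x,y)=\begin{cases}x^2+y-x&\text{if } y\le x,\\ +\infty&\text{if } y>x.\end{cases}$$

The operators are constant, $\hat f^n(x)=\hat f(x)=x^2$ and $B_n=\{0\}$, so (i)–(v) hold. Condition (b) holds with $y_n=y+x_n-x$.

Since $\partial_2f^n(0,0)=[1,n+1]$, we have $0\in G_n(1/n)$, and $u_n=1/n$ solves $(DVP)_n$. But $0\notin T(x)$ for every $x$, so $G(0)$ is empty. The limit $u=0$ does not solve $(DVP)$.

**Remark 5.** One might instead repair [2, Theorem 4] by imposing (iv) and (v) on the functions $f_j^n$ and $f_j$ themselves, as functions on $X\times X$. Theorem 2 contains that version as well. Indeed, finite convex functions that epiconverge to a finite convex function converge uniformly on compact sets [7, Theorem 7.17]. Moreover, (a)–(c) hold, with $y_n=y$, whenever $f_j$ is real valued and continuous and $f_j^n\to f_j$ uniformly on compact sets.

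## 3. Stability of the generalized Kuhn–Tucker points

Following [1], a pair $(x,u)\in X\times\mathbb R^m_+$ satisfies the generalized Kuhn–Tucker conditions if

$$x\in K(x),\qquad 0\in T(x)+\sum_{j=1}^m u_j\,\partial_2f_j(x,x),\qquad F(x,x)\in N_{\mathbb R^m_+}(u).$$

The last condition means that $\langle F(x,x),v-u\rangle\le0$ for all $v\in\mathbb R^m_+$. The $n$th perturbed conditions are obtained by using $K_n$, $T_n$, $f_j^n$ and $F_n$.

Proposition 7 of [2] asserts that these conditions pass to the limit under (i), (ii), (iv) and (v). This also fails in Example 1: the pairs $(1/n,1)$ satisfy the perturbed conditions, while $(0,1)$ does not satisfy the limit conditions. The same correction applies.

**Proposition 6.** *Assume $(H)$, $(H_n)$, (ii), and (a)–(c) for every $j$. If $(x_n,u_n)$ satisfies the $n$th perturbed Kuhn–Tucker conditions for every $n$ and $(x_n,u_n)\to(x,u)$, then $(x,u)$ satisfies the generalized Kuhn–Tucker conditions.*

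**Proof.** The perturbed conditions give (1) for suitable $z_j^n\in\partial_2f_j^n(x_n,x_n)$. In the proof of Theorem 2, assumption (iii) served only to make $(x_n)_n$ converge, which is now given. That proof therefore yields (4), with $z_j\in\partial_2f_j(x,x)$ and $f_j(x,x)=\alpha_j\le0$ for every $j$. These are the three required conditions. $\square$

## References

[1] J. Morgan, M. Romaniello, Generalized quasi-variational inequalities and duality, J. Inequal. Pure Appl. Math. 4 (2) (2003), Article 28.

[2] J. Morgan, M. Romaniello, Generalized quasi-variational inequalities: Duality under perturbations, J. Math. Anal. Appl. 324 (2006) 773–784.

[3] H. Attouch, Variational Convergence for Functions and Operators, Pitman, Boston, 1984.

[4] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[5] A. Daniilidis, D. Salas, S. Tapia-García, A slope generalization of Attouch theorem, arXiv:2311.10849, 2023.

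[6] M.B. Lignola, J. Morgan, Convergence of solutions of quasi-variational inequalities and applications, Topol. Methods Nonlinear Anal. 10 (1997) 375–385.

[7] R.T. Rockafellar, R.J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.
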